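# Stacks in Sigmoidal Recurrent Neural Networks: Unbounded Depth and Holding Time with a Bounded Number of Turns

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether a fixed recurrent neural network (RNN) with an ordinary sigmoid can keep a stack of unbounded depth for an unbounded time. Weights are real, and the activation may be any function that is smooth and not a polynomial on some interval, such as tanh or the logistic function.

In the first part we construct, for each $p$, a cell with five state variables that holds any sufficiently small number $x\neq0$ forever with error $O(|x|^{p+1})$, even under noise polynomially small in $|x|$. One state variable with a bounded analytic activation can hold only boundedly many values under noise, however weak.

In the second part we use two cells to simulate a class of deterministic real-time pushdown automata. These automata check popped symbols without branching on them, accept with an empty stack, and turn a bounded number of times between visits to the empty stack. The simulating Elman network takes one step per symbol and has a fixed output margin. It needs $O(H)$ bits of precision at stack height at most $H$, whatever the length of the word. Examples are marked palindromes and Dyck words with boundedly many turns, with arbitrary pauses inserted. The full Dyck languages are not covered.

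## Introduction

With piecewise linear activations an RNN can keep a stack in one real number, pushing by a contraction and popping by its inverse [14], [12], [8]. Kalinke and Lehmann [1] describe this mechanism by iterated function systems (IFS) and use it to recognize the Dyck languages. They set the usual sigmoids aside, because a sigmoidal neuron does not compute the inverse of another. The sigmoidal counters from which they start work only up to a certain word length [16], [6]. This leaves open whether sigmoidal networks can obtain the behavior of a stack without exact inverses.

Earlier results give up part of that behavior. Kilian and Siegelmann [7] prove Turing universality for the standard sigmoid, but in a noiseless model and with exponential slowdown. Hewitt et al. [5] work in real time, but their number of units grows with the permitted depth. Weiss, Goldberg and Yahav [15] argue that even a count is unstable in a squashing network of finite precision. Merely keeping a number is a problem as well. Approximate continuous attractors drift [13], and the usual remedy, a row of bistable units, needs more units for more values [9].

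We construct a fixed network that works in real time, separates accepted from rejected words by a fixed margin, and bounds neither the depth of its stack nor the time for which the stack is held. The price is that popped symbols can only be checked, and that the number of turns from popping to pushing between visits to the empty stack is bounded. To our knowledge, no such network was known for tanh or the logistic function even for marked palindromes, which no real-time counter machine recognizes [4].

The main ingredient is a memory cell. A small number $x$ sets the period of an oscillator. The network measures this period modulo a constant and moves $x$ up or down according to the result. Since the period tends to infinity as $x\to0$, finitely many neurons create infinitely many barriers that drift cannot cross.

Two ideas are taken from [7]: data are stored near a fixed point, where the network is almost linear, and numbers are represented by periods of clocks. The oscillator is the theta model of Ermentrout and Kopell [3], and the stack code is of the kind used in [14] and [1].

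Section 1 fixes the notation, and Section 2 treats a single state variable. Section 3 shows how accurately a network can realize a smooth IFS. The cell is built in Section 4 and the stack in Section 5, which contains the main result. Section 6 applies it to Dyck words, and Section 7 discusses what remains open.

## 1 Notions and Notations

Throughout, $\sigma$ is $C^\infty$ and not a polynomial on some open interval. A *net* is a finite sum $\sum_j c_j\sigma(\ell_j(x))$ with real $c_j$ and affine $\ell_j$.

Let $e(a)$ be the one-hot code of a letter $a$ from a finite alphabet. An *RNN with $d$ state variables* has an initial state $x_0\in\mathbb R^d$ and computes states and outputs

$$x_t=N(x_{t-1},e(a_t)),\qquad o_t=N_0(x_{t-1},e(a_t)),$$

where $N_0$ and the components of $N$ are nets. The maps $N(\cdot,e(a))$ form its IFS. If $h_t$ collects the values of all the sigmoids, then $x_t=Ch_t$ and

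$$h_t=\sigma(ACh_{t-1}+Ue(a_t)+b)$$

for suitable $A,C,U,b$. So this is a first-order Elman network with one hidden layer and a linear output.

**Definition 1.** An *$\eta$-run* is a run in which, at every step, each state variable and the output may be changed by at most $\eta$. An RNN *decides $L$ with tolerance $\eta$* on a nonempty word if every $\eta$-run ends with output at least $1$ when the word is in $L$, and at most $-1$ when it is not.

In the networks constructed below, rounding all weights and activations to $\log_2(1/\eta)+O(1)$ binary places produces an $\eta$-run.

**Definition 2.** A nonempty set $U$ is an *$\eta$-trap* of a map $f$ if it contains every point within distance $\eta$ of $f(U)$. A *trap* is an $\eta$-trap for some $\eta>0$.

## 2 Dynamics of a Single State Variable

The networks of [1] pass one real number from step to step. With a bounded analytic activation, every map of the resulting IFS is bounded and analytic, whatever the number of layers.

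**Theorem 3.** *For every bounded real-analytic $f:\mathbb R\to\mathbb R$ there is a finite bound on the number of pairwise disjoint traps of $f$.*

*Proof.* We may assume that $f$ is not constant. Let $I$ be a compact interval containing the $1$-neighborhood of $f(\mathbb R)$. It contains finitely many critical points, none of them flat.

We use Theorem B of Martens, de Melo and van Strien [11]: for a smooth map of a compact interval without flat critical points, all periodic orbits of sufficiently large least period have multipliers of modulus greater than $1$. Each $f^k(x)-x$ is analytic and not identically zero, so it has finitely many zeros in $I$. Hence only finitely many periodic points have a multiplier of modulus at most $1$. It suffices to show that each trap contains one of these, or a critical point in $I$.

Let $U$ be an $\eta$-trap with $\eta\le1$, and let $V\subset U\cap I$ be the open $\eta$-neighborhood of $f(U)$. Then $V$ has finitely many components and $f(\overline V)\subset V$. Thus $f^k(\overline J)\subset J$ for some component $J$ and some $k\ge1$. If $V$ contains no critical point, $f^{2k}$ is increasing on $J$. The function $f^{2k}(x)-x$ is positive at the left end of $J$ and negative at the right end. It therefore has a zero at which $0<(f^{2k})'\le1$. □

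So such a network retains only boundedly many values under noise, however weak the noise is.

## 3 Iterated Function Systems and Sigmoidal Networks

Uniform approximation is too weak for our purpose. The error must vanish to high order where the stored numbers are small. The following lemma combines the finite differences used in universal approximation [10] with a classical interpolation argument [17].

**Lemma 4.** *Let $\Omega\subset\mathbb R^d$ be a closed ball, $Z\subset\Omega$ a finite set, $\Pi$ a product of affine functions, $f\in C^\infty(\mathbb R^d)$, $M\in\mathbb N$ and $\delta>0$. There is a net $N$ such that*

$$|N(x)-\Pi(x)f(x)|\le\delta\,|\Pi(x)|\operatorname{dist}(x,Z)^M\qquad(x\in\Omega).$$

*Here $\Pi=1$ is allowed, and the last factor is omitted if $Z$ is empty.*

*Proof.* Let $\mathcal G$ be the linear space of smooth $g$ on $\Omega$ such that $\Pi g$ is a net. For a monomial $P$ write $\Pi P=\ell_1\cdots\ell_k$ with affine factors. Choose $b$ in the interval of smoothness with $\sigma^{(k)}(b)\ne0$. For small $\epsilon$,

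$$\sum_{S\subset\{1,\dots,k\}}\frac{(-1)^{k-|S|}}{\epsilon^k\sigma^{(k)}(b)}\,\sigma\Big(b+\epsilon\sum_{j\in S}\ell_j\Big)=\Pi P\int_{[0,1]^k}\frac{\sigma^{(k)}(b+\epsilon\sum_jt_j\ell_j)}{\sigma^{(k)}(b)}\,dt .$$

The integral tends to $1$ in $C^M(\Omega)$ as $\epsilon\to0$. Hence $\mathcal G$ approximates all polynomials, and thus all smooth functions, in the $C^M$ norm.

Let $Jg$ list the derivatives of $g$ of order less than $M$ at the points of $Z$. The image $J\mathcal G$ is a dense subspace of a finite-dimensional space, so it is the whole space. Fix a linear right inverse $J^+$ with values in $\mathcal G$. If $g\in\mathcal G$ is close to $f$, then $g+J^+J(f-g)\in\mathcal G$ is also close to $f$ and has the same image under $J$ as $f$. Taylor's formula gives the bound. □

The lemma can be applied to each letter separately. Add the input coordinate $e_a$ as a variable, and replace $\Pi$ by $e_a\Pi$ and $Z$ by $Z\times\{1\}$. The resulting net has the stated accuracy on the letter $a$ and is exactly zero on all other letters. We then sum over the letters.

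## 4 Setting up a Memory Cell

Fix an integer $p\ge1$ and put $M=6p+2$. The cell has a stored number $x$, an oscillator $w\in\mathbb C$ and a stopwatch $\zeta\in\mathbb C$. Its state space is

$$K=\{|x|\le1,\ \tfrac12\le|w|\le2,\ |\zeta|\le2\}\subset\mathbb R^5 .$$

**The oscillator.** Write $\theta=\arg w$. Let $\Phi_x$ be the time-one map of the flow

$$\dot\theta=V_x(\theta)=\tfrac1{10}\big(x^{2p}\cos^2(\theta/2)+\sin^2(\theta/2)\big).$$

For $x\ne0$, one revolution takes time $T(x)=20\pi|x|^{-p}$. Almost all of this time is spent near $\theta=0$ when $x$ is small.

**The stopwatch.** Put $m=50000$ and $\omega=2\pi/m$. Choose a smooth $P:\mathbb C\to\mathbb C$ with $|P|\le1$ and

$$P(\rho e^{i\varphi})=\exp\Big(i\Big(\varphi-\frac{\sin m\varphi}{2m}\Big)\Big)\qquad(\rho\ge\tfrac12).$$

Let $R$ be a smooth $2\pi$-periodic function with values in $[0,1]$. Within one period it is supported in $[\pi/4,3\pi/4]$ and equals $1$ on $[3\pi/8,5\pi/8]$. Put $W(\theta)=R(\theta+\pi)$. The stopwatch is reset by $W$ before the slow passage and read by $R$ after it.

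**The update.** Let $\chi$ be smooth, odd and nondecreasing, with $\chi(x)=x$ for $|x|\le1/2$ and $|\chi(x)|\le\min(|x|,3/4)$. The ideal update is

$$\begin{aligned}x'&=\chi(x)+\tfrac1{16}\,x^{4p+2}R(\theta)\operatorname{Im}\zeta,\\ w'&=e^{i\Phi_x(\theta)},\\ \zeta'&=e^{i\omega}P\big((1-W(\theta))\zeta+W(\theta)\big).\end{aligned}\tag{1}$$

We call the second summand of $x'$ the *hold term*. A *$(\delta,y)$-orbit* is a finite or infinite sequence in $K$ that obeys the three lines of (1) with errors at most

$$\delta\big(x^{4p+2}(\operatorname{Im}w)^2+(|x|+y)^M\big),\qquad \delta(|w-1|+|x|+y)^M,\qquad\delta,\tag{2}$$

respectively.

**Lemma 5.** *There are $\delta_0,\xi,C_0>0$, depending only on $p$, such that for $0<y\le\xi$ every $(\delta_0,y)$-orbit has the following properties.*

*(i) If $|x_0|=y$, then $|x_t-x_0|\le C_0y^{p+1}$ for all $t$.*

*(ii) If $|x_0|\ge y$, then $|x_t|\ge y-C_0y^{p+1}$ for all $t$.*

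*Proof.* Constants $c,C>0$ depend only on $p$. We take $\delta=\delta_0$ small and then $\xi$ small. In Steps 1–4 we consider a time interval during which $y/2\le|x_t|\le2y$. There

$$|x_{t+1}-x_t|\le Cy^{4p+2}.\tag{3}$$

*Step 1: the oscillator advances.* Put $b(\theta)=|e^{i\theta}-1|+y$, $b_t=b(\theta_t)$ and $\rho_t=\big||w_t|-1\big|$. We have

$$c\,b^{2p}\le V_{x_t}\le b/10,\qquad|\partial_\theta V_{x_t}|\le1/20.$$

So along the flow, both $b$ and $V_{x_t}$ change by a factor of at most $e^{1/10}$ in unit time.

The error in $w_{t+1}$, which also bounds $\rho_{t+1}$, is at most $C\delta(b_t+\rho_t)^M$. If $\rho_t>b_t$, this gives $\rho_{t+1}\le\rho_t/2$. If $\rho_t\le b_t$, it gives $\rho_{t+1}\le b_t/2\le b_{t+1}$. Since $b_t\ge y$, we have $\rho_t\le b_t$ after a transient of at most $\log_2(1/y)+1$ steps.

From then on the angles can be lifted to $\mathbb R$ so that

$$\theta_{t+1}=\Phi_{x_t}(\theta_t)+\epsilon_t,\qquad|\epsilon_t|\le C\delta b_t^M.\tag{4}$$

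The increment $\Delta_t=\theta_{t+1}-\theta_t$ then lies between $V_{x_t}(\theta_t)/2$ and $1/5$. In particular

$$y^{2p}\le b_t^{2p}\le C\Delta_t,\qquad(\operatorname{Im}w_t)^2\le C\Delta_t.\tag{5}$$

A *cycle* consists of the times at which $\theta_t$ lies between two consecutive odd multiples of $\pi$, say in $[-\pi,\pi)$. The increments of a cycle sum to less than $7$. By (5) and (3), a cycle, complete or not, has at most $Cy^{-2p}$ steps, and $x$ varies by at most $Cy^{2p+2}$ during it.

*Step 2: the oscillator keeps time.* Consider a complete cycle and let $\bar x$ be its first value of $x$. Put $\tau(\theta)=\int_0^\theta d\varphi/V_{\bar x}(\varphi)$. During the cycle $V_{x_t}/V_{\bar x}=1+O(y^{2p+1})$, so $\Phi_{x_t}$ increases $\tau$ by $1+O(y^{2p+1})$. By (4) and (5), the error $\epsilon_t$ changes $\tau$ by at most $C\delta b_t^{M-2p}\le C\delta\Delta_t$. Summing, we get for any two times $s,t$ of the cycle

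$$|\tau(\theta_t)-\tau(\theta_s)-(t-s)|\le C(y+\delta)\le1 .$$

On the arcs $[-\pi,-\pi/4]$ and $[\pi/4,\pi]$ the speed exceeds $1/70$. So each arc has $\tau$-length at most $165$ and takes fewer than $400$ steps. From now on let $s$ be the first time of the cycle with $\theta_s>-\pi/4$. Applying the last estimate to $s-1$ and $t$, we find

$$|t-s-T(\bar x)|\le400\qquad\text{whenever }R(\theta_t)\ne0.\tag{6}$$

*Step 3: the stopwatch records the period.* Since $\Delta_t\le1/5$, some step of the cycle before $s$ has $W=1$. It sets $\zeta$ to $e^{i\omega}$ up to an error $\delta$. Each further step before $s$ increases $|\arg\zeta|$ by at most $2\omega$ and keeps $|\zeta|$ within $\delta$ of $1$. Hence $|\arg\zeta_s|\le800\omega$.

From time $s$ to the end of the cycle, $W=0$. The angle map of $P$ is increasing and commutes with rotation by $\omega$. It moves both ends of the interval $|\varphi|\le(800+\frac14)\omega$ inward by $1/(2m)$, which exceeds the errors when $\delta$ is small. So $\arg\zeta_t-(t-s)\omega$ stays in this interval modulo $2\pi$. With (6) we obtain, again modulo $2\pi$,

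$$|\arg\zeta_t-\omega T(\bar x)|\le1201\,\omega<\tfrac14\qquad\text{whenever }R(\theta_t)\neq0.$$

*Step 4: the hold term beats the drift.* Suppose $\sin\omega T(\bar x)\le-1/2$. Then $\operatorname{Im}\zeta_t\le-1/5$ whenever $R(\theta_t)\ne0$, and at least one step has $R=1$. The hold terms of the cycle therefore sum to at most $-(y/2)^{4p+2}/80$.

By (2) and (5), the error in $x_{t+1}$ is at most $C\delta y^{4p+2}\Delta_t$. These errors sum to at most $7C\delta y^{4p+2}$. For small $\delta$ the cycle thus decreases $x$. In the same way, a complete cycle with $\sin\omega T(\bar x)\ge1/2$ increases $x$.

*Step 5: barriers.* For $y/2\le|x|\le2y$, the derivative of $\omega T(x)$ has modulus between $cy^{-p-1}$ and $Cy^{-p-1}$. Choose $C_0$ large, and then $\xi$ small. Each interval of length $C_0y^{p+1}$ with an endpoint at $\pm y$ then contains two subintervals of length $cy^{p+1}$: one on which $\sin\omega T\le-1/2$, and one on which $\sin\omega T\ge1/2$.

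The orbit cannot cross a subinterval of the first kind upward. During such a crossing, the transient, at most two incomplete cycles, and the steps of entry and exit would move $x$ by at most $Cy^{2p+2}<cy^{p+1}$ in total. All complete cycles would move it downward. Likewise, the orbit cannot cross a subinterval of the second kind downward. This proves (i).

For (ii) it remains to exclude a jump over a barrier from outside the range of (3). If $x_t\ge2y$, then

$$x_{t+1}\ge\min(x_t,\tfrac12)-\tfrac14x_t^{4p+2}\ge y.$$

The case $x_t\le-2y$ is symmetric. □

**Theorem 6.** *For each integer $p\ge1$ there are constants $c,\xi,C_0>0$ and an RNN without input, with five state variables, that has the following property. Every run that starts in $K$ with $0<|x_0|\le\xi$ and has perturbations at most $c|x_0|^{6p+2}$ satisfies*

$$|x_t-x_0|\le C_0|x_0|^{p+1}\qquad\text{for all }t\ge0 .$$

*Proof.* We cut off the functions of $\theta$ smoothly near $w=0$ and apply Lemma 4 to the four parts of (1).

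- For $\chi(x)$, use only the variable $x$, with $Z=\{0\}$.
- For the hold term, use $\Pi=x^{4p+2}(\operatorname{Im}w)^2$. The cofactor is smooth because $R$ vanishes near the zeros of $\sin\theta$.
- For $w'$, use the variables $(x,w)$, with $Z=\{(0,1)\}$.
- For $\zeta'$, use uniform approximation.

For sufficiently accurate nets and small $c$, the run stays in $K$ and is a $(\delta_0,|x_0|)$-orbit. Apply Lemma 5. □

Take $p=1$ and initial values in $[y,2y]$ spaced $10C_0y^2$ apart. The sets of states they can reach are disjoint. Thus one fixed network has at least a constant times $\eta^{-1/8}$ disjoint $\eta$-traps for every small $\eta$, in contrast to Theorem 3.

## 5 Extending Cells to Stacks

**Definition 7.** A *blind pushdown automaton* $\mathcal A$ has a finite control and a stack over $\{1,\dots,n\}$, initially empty. At each step it reads one letter. The letter, the control state and the emptiness of the stack determine the next control state and one of the operations *idle*, $push_k$, $pop_k$. No pop is issued on the empty stack. The operation $pop_k$ removes the top symbol, and it *fails* if that symbol is not $k$.

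A *valley* is a push on a nonempty stack whose preceding non-idle operation was a pop. An *excursion* is the part of a run from one moment of empty stack up to the next, or up to the end of the run. The language $L_r(\mathcal A)$ consists of the words whose run has no failure, has at most $r$ valleys in each excursion, and ends in an accepting control state with empty stack.

Labelled pops of this kind are those of Theorem 4 in [1].

**Theorem 8.** *For every blind pushdown automaton $\mathcal A$ and every $r\ge0$ there are an RNN with activation $\sigma$ and $r+11$ state variables, and a constant $c>0$, with the following property. For every $H\ge0$, the RNN decides $L_r(\mathcal A)$ with tolerance $c^{H+1}$ on all nonempty words, of any length, on which the stack height of $\mathcal A$ stays at most $H$.*

In particular, the unperturbed network decides all nonempty words with the same margin.

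*Proof.* We describe an ideal IFS, realize it by nets, and verify its runs. Three constants are chosen in this order: a small $\lambda$, a large $\mu$ and a small $\delta$.

**The control.** We enlarge the control so that it counts the valleys of the current excursion. At valley $r+1$ it enters, instead of pushing, a rejecting state $\bot$ that idles forever. The count of $\bot$ is taken to be $r$. The simulated run will also enter $\bot$ in the step after an excursion that contains a failure. We number the control states by integers.

**The code.** Put $B=4n+1$. The empty stack has code $s=0$, and pushing $k$ replaces $s$ by $(s+4k)/B$. Thus $s\in[4/B,1]$ for a nonempty stack. A configuration with control state $q$, height $h$ and code $s$ is represented by

$$z\approx q,\qquad u\approx\lambda^{h+1},\qquad v\approx su .$$

There are also flags $f_1,\dots,f_r$. Each of $u$ and $v$ is the stored number of its own cell with $p=1$, which adds eight variables. Initially $z$ is the initial control state, $u=\lambda$, $v=0$, $f_j=-1/2$, and $w=\zeta=1$ in both cells.

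**The ideal IFS.** Let $|z-q|\le1/4$. For $0\le u\le2\lambda^2$ we use the transition from $q$ for a nonempty stack. We set $z'$ to the new control state and update $(u,v)$ as follows.

| operation | $u'$ | $v'$ |
|---|---|---|
| *idle* | $\chi(u)$ | $\chi(v)$ |
| $push_k$ | $\lambda u$ | $\chi\big(\lambda(v+4ku)/B\big)$ |
| $pop_k$ | $u/\lambda$ | $\chi\big((Bv-4ku)/\lambda\big)$ |

Flag $j$ is *open* if the valley count of $q$ is less than $j$. We set

$$f_j'=\chi(\mu g_j),\qquad g_j=\begin{cases}v^2-4u^2&\text{if flag }j\text{ is open,}\\ f_j&\text{otherwise.}\end{cases}$$

For $\lambda/2\le u\le2\lambda$ the stack is empty. Put

$$G=\max(v^2-4u^2,f_1,\dots,f_r),\qquad\gamma=\lambda^2/40 .$$

If $q=\bot$ or $G\ge\gamma$, we idle and go to $\bot$. If $q\ne\bot$ and $G\le-\gamma$, we use the transition from $q$ for the empty stack. In both cases all flags are reset to $-1/2$. The pair $(u',v')$ is set to $(\lambda,0)$ for *idle*, and to $(\lambda^2,4k\lambda^2/B)$ for $push_k$.

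At every step, the oscillators and stopwatches follow (1), and the two hold terms are added to $u'$ and $v'$.

**The nets.** Oscillators, stopwatches and hold terms are realized as in Theorem 6, with accuracy $\delta$.

Each remaining formula can be written as $F^++u^8F^0$. Here $F^+$ is the rule for a nonempty stack, extended smoothly in $z$. The function $F^0$ vanishes for $u\le2\lambda^2$ and corrects $F^+$ to the rule for the empty stack. It can be chosen smooth, because that rule is constant on each of finitely many disjoint compact sets. We realize $u^8F^0$ by Lemma 4 with $\Pi=u^8$.

For $F^+$ we use only the variables that occur in it.

- For $z'$ and $u'$, these are $(z,u)$, and $Z$ consists of the points $(q,0)$.
- For $v'$, they are $(z,u,v)$, and $Z$ consists of the points $(q,0,0)$.
- For $f_j'$, let $D_j(z)=\prod(z-q)$, taken over the states in which flag $j$ is open. Then $F^+=F_1(z,u,v)+f_jD_j(z)^2F_2(z,f_j)$ with smooth $F_1,F_2$. We treat $F_1$ like $v'$, and use $\Pi=f_jD_j^2$ for the other summand.

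Consider an $\eta$-run with $\eta\le\delta(\lambda^{H+1}/2)^8$. As long as invariant (a) below holds, $\eta\le\delta u^8$. Apart from the errors of the hold terms, the errors of one step are then at most

$$\begin{array}{ll}C'\delta u^8&\text{in }z\text{ and }u,\\ C'\delta(u+|v|)^8&\text{in }v,\\ C'\delta(u^2+v^2)&\text{in an open flag,}\\ C'\delta(u^2+v^2+|f_j|)&\text{in any other flag,}\end{array}\tag{7}$$

where $C'$ does not depend on $\delta$ or $H$. Including the hold terms, for small $\delta$ the values $u'$ and $v'$ differ from the tabulated or reset values by at most

$$\tfrac14u^6\quad\text{and}\quad\tfrac14\max(u,|v|)^6 .\tag{8}$$

**The invariants.** Put $E=(u^2+v^2)/10$. The *current excursion* is the one containing the latest step. We prove the following by induction on time, with (b) and (c) claimed only for $q\ne\bot$.

(a) We have $\lambda^{h+1}/2\le u\le2\lambda^{h+1}$, $|z-q|\le u$ and $|f_j|\le1$, and both cells are in $K$.

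(b) If the current excursion has had no failure, then $B^h|v/u-s|\le1/10$ and $f_j\le-E$ for all $j$.

(c) Otherwise, $|v|\ge2.5u$ from its first failure until the next valley. If that valley is number $j$, then $f_j\ge E$ from then on.

At height $0$ and for $q\neq\bot$, these imply $G\le-\gamma$ if the excursion had no failure, and $G\ge\gamma$ if it had one. So the run stays where the ideal IFS is defined and takes the correct transitions. The bound on $z$ follows from (7). The bounds on the flags and cells follow from $|\chi|\le3/4$, (1), (7) and (8). It remains to check the size of $u$, the code, the effect of failures, and the signs of the flags.

*Size of $u$ and the code.* Consider

$$\alpha=\log(u/\lambda^{h+1}),\qquad\beta=B^h(v/u-s),$$

the latter only before the first failure of the excursion. The reset values make both zero. The tabulated pushes and pops preserve $\alpha$. Pushes and correct pops also preserve $\beta$, since the argument of $\chi$ then lies in $[-1/2,1/2]$. By (8), for small $\lambda$, an actual push, pop or reset from height $h$ adds an error of at most $B^hu$ to each quantity.

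Now consider consecutive idle steps at height $h\ge1$, starting from values $u_*,v_*$. By (7), for small $\delta$ the cell of $u$ follows a $(\delta_0,u_*)$-orbit. Before a failure we have $3u_*/B\le v_*\le1.1u_*$, so the cell of $v$ follows a $(\delta_0,v_*)$-orbit. By Lemma 5(i), $\alpha$ and $\beta$ change by at most $C_1B^hu_*$ during these steps, *however many there are*. Here $C_1$ depends only on $C_0$.

The height profile of an excursion has at most $2r+2$ monotone pieces. So there are at most $2r+2$ stays at any height, each consisting of idle steps and at most one further step. Therefore

$$|\alpha|,|\beta|\le(2r+2)(C_1+1)\sum_{h\ge0}2B^h\lambda^{h+1}\le\tfrac1{10}$$

for small $\lambda$. This gives the bound on $u$ in (a) and the first part of (b).

*Failures.* At the first failure, let the top symbol be $k$ and the operation be $pop_l$ with $l\neq k$. The tabulated ratio $v'/u'$ is within $1/10$ of $s'+4(k-l)$, where $s'\in[0,1]$ codes the rest of the stack. By (8), $|v'|\ge2.8u'$.

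Suppose that idle steps at positive height start from $|v_*|\ge2.8u_*$. Apply Lemma 5(ii) to $v$ with $y=2.8u_*$, and Lemma 5(i) to $u$. They give $|v|\ge2.5u$ throughout these steps.

If a pop starts from $|v|\ge2.5u$, then $|Bv-4ku|\ge2|v|$ for every label $k$. By (8),

$$|v'|\ge\min(2|v|/\lambda,\tfrac12)-\tfrac14|v|\ge\min(1.5|v|/\lambda,\tfrac14).$$

Since $u'\le1.1u/\lambda$ and $u'\le2\lambda$, this restores $|v'|\ge2.8u'$. Only pops and idle steps occur before the next valley, so the first part of (c) follows.

*Flags.* A step from height $0$ gives $f_j'\le-1/4<-E'$. For a step from positive height, the table and (8) give $E'\le\Lambda E$, with $\Lambda\ge1$ depending only on $\lambda$ and $B$. Choose $\mu=2\Lambda$.

Suppose $|g_j|\ge E$. For small $\delta$, the error (7) in $f_j'$ is at most $|g_j|/4$. Since $|g_j|\le1$, the value $f_j'$ has the sign of $g_j$, and

$$|f_j'|\ge\min(\mu E/2,\tfrac14)\ge E'.$$

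Before a failure, $g_j\le-E$ for every $j$, because $|v|\le1.1u$ and $f_j\le-E$. This completes (b).

If valley $j$ is the first valley after a failure, then at that step $g_j=v^2-4u^2\ge E$. It is the last step of the excursion at which flag $j$ is open. Afterwards $g_j=f_j\ge E$. This completes (c).

**The output.** By (a)–(c), the words of $L_r(\mathcal A)$ lead to states with $z$ within $1/4$ of an accepting control state, $u\ge\lambda/2$ and $G\le-\gamma$. All other words lead to states with $z$ within $1/4$ of a rejecting control state, or $u\le2\lambda^2$, or $G\ge\gamma$. These conditions define two disjoint closed sets. Choose a smooth function $O$ equal to $2$ on the first and $-2$ on the second.

A run whose last perturbation is omitted is still an $\eta$-run. So $O(N(x,e(a)))$ is the correct verdict when the last letter $a$ is read in a reachable state $x$. By Lemma 4, a net $N_0$ approximates this function to within $1/2$ on the bounded set of states allowed by (a). The theorem follows with $c=\delta\lambda^8/256$. □

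## 6 Recognizing Dyck Words by Sigmoidal Networks

Let $\mathcal D(n)$ be the Dyck language with opening brackets $a_1,\dots,a_n$ and closing brackets $b_1,\dots,b_n$. Each of its words factors uniquely into minimal nonempty Dyck words. Keep the words in which every such factor has at most $r$ places where a closing bracket is directly followed by an opening one. Let $\mathcal D_r(n)$ be obtained from these words by inserting any number of blanks $\diamond$ at any positions.

**Corollary 9.** *For all $n\geq1$ and $r\geq0$, a fixed tanh or logistic Elman network with real weights recognizes the nonempty words of $\mathcal D_r(n)$ in real time with a fixed margin. On words of nesting depth at most $H$ it needs $O(H+1)$ bits of precision, independently of their length. The same holds for the marked palindromes $y\#y^{\mathrm{rev}}$ with blanks inserted, where $H$ bounds the number of non-blank letters before the marker.*

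*Proof.* For $\mathcal D_r(n)$, let $\mathcal A$ perform $push_k$ on $a_k$, $pop_k$ on $b_k$ and *idle* on $\diamond$. A closing bracket on the empty stack sends it to a rejecting sink. For palindromes, let it push the letters before the marker and pop those after it, and take $r=0$. Apply Theorem 8. □

For $n\ge2$, the order of the precision is optimal. After the $n^H$ words of $H$ opening brackets, the states must be more than $\eta$ apart, since otherwise a perturbation would identify two of them. In a bounded subset of $\mathbb R^d$ this forces $\eta=O(n^{-H/d})$.

More than one state variable is also necessary if the activation is bounded and analytic. Suppose a network with one state variable decided $\mathcal D_0(1)$ with some positive tolerance at each depth bound $H$. For $1\le h\le H$, consider the states reached by perturbed runs on the words $a_1^h\diamond^t$, $t\ge0$. These sets are traps of the map for $\diamond$. They are disjoint, because the suffixes $b_1^h$ distinguish them. For large $H$ this contradicts Theorem 3.

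## 7 Discussion

The lack of exact inverses does not by itself limit the depth of a sigmoidal stack or the time for which it can be held. A deep stack is stored at small amplitude, where pushing and popping are nearly inverse. While it is not in use, an oscillator prevents it from drifting. Theorem 3 shows that this kind of retention is unavailable to analytic sigmoids in the architecture of [1], which has one state variable.

We have not obtained the full language $\mathcal D(n)$ with a fixed margin. The bound on the number of valleys is used twice. First, every valley needs a flag, since a later push could hide a wrong pop. Second, the cell stops drift during a pause but does not undo the errors of earlier operations, so the number of operations at each height must be controlled. Whether a tanh network can recognize all of $\mathcal D(2)$ in real time with a fixed margin is left open.

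The weights satisfy finitely many exact equations, which come from Lemma 4. Rounding them to $b$ bits leaves a usable depth of order $b$ and an unlimited holding time. We make no claim that training finds such weights.

## References

1. Y. Kalinke and H. Lehmann: *Computation in Recurrent Neural Networks: From Counters to Iterated Function Systems.* 1998.
2. J.L. Elman: *Finding Structure in Time.* Cognitive Science 14, pp. 179–211, 1990.
3. G.B. Ermentrout and N. Kopell: *Parabolic Bursting in an Excitable System Coupled with a Slow Oscillation.* SIAM Journal on Applied Mathematics 46, pp. 233–253, 1986.
4. P.C. Fischer, A.R. Meyer and A.L. Rosenberg: *Counter Machines and Counter Languages.* Mathematical Systems Theory 2, pp. 265–283, 1968.
5. J. Hewitt, M. Hahn, S. Ganguli, P. Liang and C.D. Manning: *RNNs Can Generate Bounded Hierarchical Languages with Optimal Memory.* arXiv:2010.07515, 2020.
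6. S. Hölldobler, Y. Kalinke and H. Lehmann: *Designing a Counter: Another Case Study of Dynamics and Activation Landscapes in Recurrent Networks.* LNAI 1303, pp. 313–324, 1997.
7. J. Kilian and H.T. Siegelmann: *The Dynamic Universality of Sigmoidal Neural Networks.* Information and Computation 128, pp. 48–56, 1996.
8. S.A. Korsky and R.C. Berwick: *On the Computational Power of RNNs.* arXiv:1906.06349, 2019.
9. A.A. Koulakov, S. Raghavachari, A. Kepecs and J.E. Lisman: *Model for a Robust Neural Integrator.* Nature Neuroscience 5, pp. 775–782, 2002.
10. M. Leshno, V.Ya. Lin, A. Pinkus and S. Schocken: *Multilayer Feedforward Networks with a Nonpolynomial Activation Function Can Approximate Any Function.* Neural Networks 6, pp. 861–867, 1993.
11. M. Martens, W. de Melo and S. van Strien: *Julia–Fatou–Sullivan Theory for Real One-Dimensional Dynamics.* Acta Mathematica 168, pp. 273–318, 1992.
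12. C. Moore: *Dynamical Recognizers: Real-Time Language Recognition by Analog Computers.* Theoretical Computer Science 201, pp. 99–136, 1998.
13. Á. Ságodi, G. Martín-Sánchez, P. Sokół and I.M. Park: *Back to the Continuous Attractor.* arXiv:2408.00109, 2024.
14. H.T. Siegelmann and E.D. Sontag: *Turing Computability with Neural Nets.* Applied Mathematics Letters 4(6), pp. 77–80, 1991.
15. G. Weiss, Y. Goldberg and E. Yahav: *On the Practical Computational Power of Finite Precision RNNs for Language Recognition.* arXiv:1805.04908, 2018.
16. J. Wiles and J. Elman: *Learning to Count without a Counter.* Proceedings of the Seventeenth Annual Conference of the Cognitive Science Society, 1995.
17. H. Yamabe: *On an Extension of the Helly's Theorem.* Osaka Mathematical Journal 2, pp. 15–17, 1950.
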